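# ERROR-DEPENDENT SMOOTHING RULES THAT USE NEIGHBOURING ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cheng and Hall (2002) showed that the variance of a local-linear estimator falls, by 24% for Normal errors, if the bandwidth at each datum is a suitable function of that datum's residual. We ask what can be gained if each bandwidth may depend on $k$ residuals. For symmetric errors, the Epanechnikov kernel and a fixed, twice continuously differentiable regression function, asymptotic bias remains unchanged. For Normal errors the sign of one neighbouring residual raises the saving to 31%, and the least possible variance factor is asymptotic to $2^{1/2}k^{-1/4}(\log k)^{-1/2}$ as $k\to\infty$. This is achieved by consulting residuals whose lags form a Sidon set; consecutive residuals are worse by a factor of order $(\log k)^{1/4}$. We find the exact constant for a general class of light-tailed errors, and the exact order for polynomial tails of index greater than four. For Normal errors, no fixed smooth rule improves on Fan's linear minimax bound uniformly over his function class. However, if the second derivative satisfies a Hölder condition of known exponent, a rule in which $k$ grows with sample size attains the corresponding faster rate uniformly, without symmetry.

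*Key words and phrases:* Bandwidth, kernel method, moderate deviations, nonparametric regression, Sidon set, tail weight, variance reduction.

## 1. Introduction

Giving each datum its own bandwidth is an established way of reducing the bias of a kernel estimator (e.g., Abramson (1982), Hall (1990)). Methods aimed at variance have mostly taken other forms. Cheng, Peng and Wu (2007) combine estimators computed at nearby points, and Young, Shah and Samworth (2026) use an estimated score function to replace error variance by inverse Fisher information. Cheng and Hall (2002) found that bandwidths alone can reduce variance. They took the $i$th bandwidth to be a function of the $i$th error, showed that the best function is the two-thirds power of the absolute value, and proved that residuals may stand in for errors.

We ask why the $i$th bandwidth should depend on the $i$th error only. Two adjacent errors of opposite sign partly cancel, and so need less smoothing than two of the same sign. A rule that sees one error at a time cannot exploit this. How much variance can be removed by a rule that sees $k$ errors, and which errors should it see?

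For the error distributions that we treat, all of the asymptotic variance can be removed as $k$ increases, and we determine how quickly. The estimator is still a local-linear fit with a nonnegative kernel, and its asymptotic bias is the usual one. The best rules for large $k$ bear little resemblance to a power law. They give a large bandwidth to a few data, whose errors are selected so as to carry the noise of all the rest, and a small bandwidth to the others. For light-tailed errors the nearest neighbours are not the best ones to consult.

These gains, like those of Cheng and Hall, concern a fixed regression function. They are a form of superefficiency, in the sense studied by Brown, Low and Zhao (1997), and kernels with negative values can also produce large gains at a fixed function. Our results measure what the choice of bandwidths can do by itself. Section 2.5 discusses when the gains are uniform.

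The lower bounds use the projection method of Hájek (1968). The use of index sets with minimal overlap to suppress higher-order terms is familiar from incomplete $U$-statistics (Blom (1976)). Proofs are in the Appendix.

## 2. Methodology and Main Results

### 2.1. Model and estimator

We observe $n$ independent copies of $(X,Y)$, where
$$Y=g(X)+\epsilon,$$
$\epsilon$ is independent of $X$, $E\epsilon=0$ and $0<\sigma^2=E\epsilon^2<\infty$. Near the point $x$ of interest, $X$ has a Lipschitz density $f$, with $f(x)>0$. Except in Theorem 2.5, $\epsilon$ is symmetric. Label the data so that $X_1\le\dots\le X_n$. The errors remain independent, identically distributed and independent of the design, and we regard them as part of a sequence indexed by $\mathbb Z$.

Throughout, $K(u)=\frac34(1-u^2)_+$ and $K_b(u)=K(u/b)/b$, so that $\kappa=\int K^2=3/5$ and $\kappa_2=\int u^2K=1/5$. Given bandwidths $h_i$, the estimator $\hat g(x)$ is the value of $a_0$ at the minimum of
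$$\sum_{i=1}^n\{Y_i-a_0-a_1(X_i-x)\}^2K_{h_i}(X_i-x).$$

A *rule* is a periodic sequence of pairs $(A_i,H_i)$. Here $A_i$ is a finite set of integer lags containing $0$. The function $H_i$ on $\mathbb R^{A_i}$ is measurable, is bounded away from zero and infinity, and satisfies $H_i(-e)=H_i(e)$. Period one gives a moving window, and longer periods allow the data to be treated in blocks. A rule is *smooth* if each $H_i$ has bounded, continuous derivatives of the first two orders.

In the "ideal" case we take
$$h_i=h\eta_i,\qquad \eta_i=H_i(\epsilon_{i+a}:a\in A_i).$$
In the "realistic" case the errors are replaced by residuals $\hat\epsilon_i=Y_i-\tilde g(X_i)$. The pilot $\tilde g$ is an ordinary local-linear estimator with bandwidth $h_0$. Its kernel $L$ is a symmetric, compactly supported density with three continuous derivatives. Quantities left undefined at the ends of the sample, or by a degenerate design, may be assigned arbitrarily.

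Write $\bar E$ for expectation averaged over a period, and $\operatorname{lrv}(Z)=\lim m^{-1}\operatorname{var}(Z_1+\dots+Z_m)$ for the long-run variance of a sequence. The *variance factor* of a rule is
$$\rho^2=\frac{(\bar E\eta^2)^{1/2}}{\kappa\sigma^2}\int\operatorname{lrv}\{\epsilon K_\eta(u)\}\,du. \tag{2.1}$$
It is unchanged when all the $H_i$ are multiplied by a constant. Unless stated otherwise we standardise so that $\bar E\eta^2=1$.

Let $\rho_k^2$ be the infimum of $\rho^2$ over rules in which each $A_i$ has at most $k$ elements. Let $\tau_k^2\ge\rho_k^2$ be the infimum when each $A_i$ lies within $k$ consecutive integers. Neither infimum changes if only smooth rules are admitted: approximate each $H_i$ in probability by smooth, even functions with the same bounds, and use dominated convergence. Cheng and Hall's optimum is
$$\rho_1^2=(E|\epsilon|^{4/3})^{3/2}/\sigma^2.$$

### 2.2. Overview of theory

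The following heuristic explains the orders of magnitude. The sum of $k$ errors is of size $k^{1/2}$, so it can be matched by the sum of about $k^{1/2}$ of them. Call those data *marked*. The unmarked errors nearly cancel, and a small bandwidth suffices for them.

If a proportion $p$ of the data is marked, the constraint $\bar E\eta^2=1$ allows the marked data a bandwidth of nearly $hp^{-1/2}$. Almost all the noise is then smoothed at that bandwidth, and $\rho^2\approx p^{1/2}$. Since $p$ is about $k^{-1/2}$, this suggests the order $k^{-1/4}$.

There are two ways of reducing $p$ further. One is to mark only large errors, and this is how tail weight enters. The other is to mark a datum only when the sum of the errors it consults is unusually large. With consecutive lags this second device fails, because the marks occur in clusters and leave long stretches of noise untreated. It succeeds when different data consult nearly disjoint sets of errors.

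A set $A$ is a *Sidon set* if its nonzero differences are all distinct. Two distinct translates of such a set share at most one point. Sidon sets of size $k$ exist within intervals of length $O(k^2)$ (Erdős and Turán (1941)).

### 2.3. Theory in "ideal" and "realistic" cases

Our first result justifies the name given to (2.1).

**Theorem 2.1.** *Suppose $g$ has two continuous derivatives near $x$, and $h$ is a positive constant multiple of $n^{-1/5}$. For any fixed rule, the ideal estimator satisfies*
$$\hat g(x)=g(x)+\tfrac12h^2\kappa_2g''(x)+\rho\sigma\Big\{\frac{\kappa}{nhf(x)}\Big\}^{1/2}N_n+o_p(h^2), \tag{2.2}$$
*where $N_n$ converges in distribution to $N(0,1)$. If the rule is smooth, $h_0/h\to\infty$ and $h_0^2/h\to0$, then the realistic estimator also satisfies* (2.2).

Thus a rule multiplies the optimised asymptotic mean squared error by $\rho^{8/5}$. The pilot bandwidth need not be matched to the modulus of continuity of $g''$, as it is in Cheng and Hall's Theorem 2.2.

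### 2.4. The least possible variance

Let $Q(p)=\inf\{y\ge0:P(|\epsilon|>\sigma y)\le p\}$ and $R(t)=Q(e^{-t})$. We consider two kinds of tail.

(T$_1$) For some $\lambda\ge0$ and each $s>0$, $R(st)/R(t)\to s^\lambda$ as $t\to\infty$.

(T$_2$) For some $\alpha>4$, $P(|\epsilon|>y)\asymp y^{-\alpha}$ as $y\to\infty$.

Bounded, Normal and double-exponential errors satisfy (T$_1$), with $\lambda=0$, $\frac12$ and $1$ respectively. Student's $t$ distribution on $\alpha>4$ degrees of freedom satisfies (T$_2$).

**Theorem 2.2.** *Assume* (T$_1$), *and put $c_\lambda=\lambda^\lambda(1+2\lambda)^{-\lambda-1/2}$, with $c_0=1$. Then, as $k\to\infty$,*
$$\rho_k^2\sim\{c_\lambda R(\log k)\}^{-1/2}(k\log k)^{-1/4}. \tag{2.3}$$
*This value is attained asymptotically by rules that use only two bandwidths, and in which every $A_i$ equals one Sidon set of size $k$.*

In particular,
$$\rho_k^2\sim\begin{cases}(3k\log k)^{-1/4}&\text{for Uniform errors},\\ (4/k)^{1/4}(\log k)^{-1/2}&\text{for Normal errors},\\ (54/k)^{1/4}(\log k)^{-3/4}&\text{for double-exponential errors}.\end{cases}$$

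The next theorem shows that nearest neighbours are strictly inferior for light tails, but achieve the optimal order for polynomial tails. We have not determined the constants in these cases.

**Theorem 2.3.** *As $k\to\infty$, under* (T$_1$),
$$\tau_k^2\asymp k^{-1/4}R(\log k)^{-1/2}\asymp(\log k)^{1/4}\rho_k^2,$$
*and under* (T$_2$),
$$\rho_k^2\asymp\tau_k^2\asymp k^{-\alpha/(4\alpha-4)}.$$

### 2.5. Uniformity over function classes

Let $\mathcal C(B)$ consist of the functions satisfying $|g(u)-g(x)-g'(x)(u-x)|\le\frac12B(u-x)^2$ for all $u$. Cheng and Hall pointed out that their expansion is not uniform over such a class. For Normal errors, no part of the improvement on Fan's (1993) linear minimax bound is uniform, however many errors are consulted.

**Theorem 2.4.** *Suppose the errors are Normal. For any fixed smooth rule, with $h$ and $h_0$ as in Theorem* 2.1, *the realistic estimator satisfies*
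$$\liminf_{n\to\infty}n^{4/5}\sup_{g\in\mathcal C(B)}E\{\hat g(x)-g(x)\}^2\ge\tfrac34\,15^{-1/5}B^{2/5}\{\sigma^2/f(x)\}^{4/5}.$$

With slightly more smoothness, and with $k$ increasing, the rate of convergence improves uniformly. Fix $2<\beta\le3$, and put
$$b=h_0=n^{-1/(2\beta+1)},\qquad h=b^{\beta/2},\qquad k=\lceil b^{-4}\rceil.$$
Let $0<c<c'$ be such that each of $\epsilon$ and $-\epsilon$ lies in $(c,c')$ with positive probability.

Divide the ordered data into blocks of $k$. Call a residual eligible if its absolute value lies in $(c,c')$ and its sign is that of the sum of the residuals in its block. In each block, mark eligible residuals from left to right until the unmarked residuals sum to at most $c'$ in absolute value, or no eligible residual is left. Give bandwidth $b$ to marked data and $h$ to the others.

**Theorem 2.5.** *Let the errors have zero mean and finite, positive variance; symmetry is not required. The estimator just described satisfies*
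$$\hat g(x)-g(x)=O_p(n^{-\beta/(2\beta+1)}),$$
*uniformly over functions for which $|g''(x)|\le B$ and $|g''(u)-g''(x)|\le B|u-x|^{\beta-2}$ on a fixed neighbourhood of $x$.*

This is the minimax rate (Stone (1980)), ordinarily obtained by raising the order of the kernel or polynomial. Here both the pilot and the final estimator are local-linear fits with nonnegative kernels. In effect, the bandwidths carry out the "twicing" of Tukey (1977).

## 3. Numerical Properties

Theorems 2.2 and 2.3 let $n$ increase first and then $k$, and their formulae should not be relied on for small $k$. We report no simulations. Instead we calculate the variance factor of a simple rule with $k=2$.

Suppose $\epsilon$ has a continuous distribution. Take $\eta_i=c_+|\epsilon_i|^{2/3}$ if $\epsilon_i$ and $\epsilon_{i+1}$ have the same sign, and $\eta_i=c_-|\epsilon_i|^{2/3}$ otherwise. Truncating the power gives rules in the sense of Section 2.1, whose variance factors converge to the value found below.

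Put $F_c(u)=E\{|\epsilon|K_{c|\epsilon|^{2/3}}(u)\}$. Conditioning on the shared error shows that the lag-one covariance of $\epsilon_iK_{\eta_i}(u)$ is $\frac14\{F_{c_+}(u)^2-F_{c_-}(u)^2\}$. Longer lags contribute nothing. Since $\int F_c^2=c^{-1}\int F_1^2$, formula (2.1) gives
$$\rho^2=\rho_1^2\Big(\frac{c_+^2+c_-^2}{2}\Big)^{1/2}\Big(\frac{1+\gamma}{2c_+}+\frac{1-\gamma}{2c_-}\Big),$$
where
$$\gamma=\frac{\int F_1^2}{\kappa E|\epsilon|^{4/3}}=\frac{E[mM^{1/3}\{5-(m/M)^{4/3}\}]}{4E|\epsilon|^{4/3}}$$
and $m\le M$ are the absolute values of two independent errors. The best choice is $c_\pm=(1\pm\gamma)^{1/3}$. Hence
$$\tau_2^2\le\rho_1^2\Big\{\frac{(1+\gamma)^{2/3}+(1-\gamma)^{2/3}}2\Big\}^{3/2}<\rho_1^2. \tag{3.1}$$

| Errors | $\gamma$ | Two-thirds power rule | With one neighbouring sign, (3.1) |
|---|---|---|---|
| Uniform | 0.770 | 0.842 | 0.742 |
| Normal | 0.684 | 0.757 | 0.690 |
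| Double exponential | 0.577 | 0.650 | 0.610 |

For Normal errors the bandwidth should be about 1.75 times as large when the two signs agree as when they differ.

## Appendix

We take $x=0$ and write $C$ for a generic positive constant. Subtracting a line from the responses changes neither the residuals nor $\hat g-g$. In A.1 and A.6 we therefore assume $g(0)=g'(0)=0$. In A.2–A.4 we take $\sigma=1$.

### A.1. Proof of Theorem 2.1

Put $S_j=n^{-1}\sum X_i^jK_{h_i}(X_i)$ and $T_j=n^{-1}\sum Y_iX_i^jK_{h_i}(X_i)$, so that $\hat g(0)=(S_2T_0-S_1T_1)/(S_0S_2-S_1^2)$. If
$$S_0=f(0)+o_p(1),\qquad S_1=O_p(h^2),\qquad S_2=h^2\{\kappa_2f(0)+o_p(1)\}, \tag{A.1}$$
then
$$\hat g(0)=\{f(0)^{-1}+o_p(1)\}T_0+O_p(|T_1|). \tag{A.2}$$

We need an averaging formula. Let $\zeta_i(u)$ be random functions determined, periodically in $i$, by the errors within a fixed distance of $i$. Suppose they vanish outside a fixed compact set and have total variation at most $C(1+|\epsilon_i|)$. Then
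$$(nh)^{-1}\sum_i\zeta_i(X_i/h)=f(0)\int\bar E\zeta(u)\,du+O_p(h). \tag{A.3}$$
Indeed, the variance conditional on the design is $O_p\{(nh)^{-1}\}=O_p(h^4)$. For the conditional mean, let $d$ be the period and let $\phi$ be one of the $d$ functions $E\zeta_i$. As the $X_i$ are ordered and $\phi$ has bounded variation, the sum of $\phi(X_i/h)$ over one residue class is $d^{-1}\sum_{i=1}^n\phi(X_i/h)+O(1)$. The full sum, divided by $nh$, has mean $f(0)\int\phi+O(h)$ and variance $O(h^4)$. This proves (A.3).

*Ideal case.* Formula (A.3) gives (A.1). The variables $\epsilon_iK_{\eta_i}(u)$ have mean zero, by symmetry. Hence $T_1=O_p(h^3)$ and
$$T_0=\tfrac12h^2\kappa_2f(0)g''(0)+U_n+o_p(h^2),\qquad U_n=(nh)^{-1}\sum_i\epsilon_iK_{\eta_i}(X_i/h). \tag{A.4}$$

Design spacings near $0$ are uniformly $O_p(n^{-1}\log n)$, and $K$ is Lipschitz. In the conditional covariance of the $i$th and $j$th summands we may therefore replace $X_j$ by $X_i$. By (A.3), the conditional variance of $(nh)^{1/2}U_n$ converges in probability to $f(0)\kappa\sigma^2\rho^2$. This is positive, by (A.8) below.

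The summands of $nhU_n$ are finitely dependent and bounded by $C|\epsilon_i|I(|X_i|\le Ch)$. Lindeberg's condition therefore holds, and the central limit theorem for finitely dependent variables (Orey (1958)) applies conditionally on the design. This proves (2.2).

*The pilot.* We have $h_0^{-2}\tilde g(h_0y)=(s_2t_0-s_1t_1)/(s_0s_2-s_1^2)$, where
$$(s_j,t_j)(y)=(nh_0)^{-1}\sum_i(X_i/h_0-y)^jL(X_i/h_0-y)\,(1,\,Y_i/h_0^2).$$
These functions and their first three derivatives have variance $O\{(nh_0^5)^{-1}\}=o(1)$, uniformly in $|y|\le2$. Their means converge uniformly to the values obtained on replacing $f$ by $f(0)$ and $g(u)$ by $\frac12g''(0)u^2$. By Sobolev's inequality,
$$h_0^{-2}\tilde g(h_0y)\to\tfrac12g''(0)\Big(y^2+\int u^2L\Big) \tag{A.5}$$
in probability in $C^2[-2,2]$. Consequently $\Delta=\tilde g-g$ satisfies $\Delta(u)=D_0+D_1u+o_p(h^2)$ uniformly in $|u|\le Ch$, where $D_0=O_p(h_0^2)$ and $D_1=O_p(h_0)$.

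*Realistic case.* Use hats for quantities computed from residuals. Let $\eta_i'$ be the sum of the first partial derivatives of $H_i$, evaluated at the errors. Since $h_0^4=o(h^2)$, uniformly over $|X_i|\le Ch$,
$$\hat\eta_i-\eta_i=-(D_0+D_1X_i)\eta_i'+o_p(h^2)=O_p(h_0^2).$$
Thus $\hat S_j-S_j$ and $\hat T_j-T_j$ are $O_p(h^jh_0^2)$. It follows that (A.1) still holds and $\hat T_1=o_p(h^2)$. The part of $\hat T_0-T_0$ involving $g(X_i)$ is $O_p(h^2h_0^2)$.

For the part involving $\epsilon_i$, put $\dot K_b=\partial K_b/\partial b$. If $|\hat\eta_i-\eta_i|\le\delta$, then
$$|K_{\hat\eta_i}(u)-K_{\eta_i}(u)-(\hat\eta_i-\eta_i)\dot K_{\eta_i}(u)|\le C\delta^2I(|u|\le C)+C\delta I(\,||u|-\eta_i|\le\delta).$$
The pair $(\epsilon_i,\eta_i)$ is independent of the design and has one of $d$ distributions. Therefore
$$E\sum_i|\epsilon_i|\,I(\,||X_i|/h-\eta_i|\le\delta)\le Cnh\delta.$$
Taking $\delta$ to be an arbitrarily large multiple of $h_0^2$, we see that the Taylor remainders contribute $O_p(h_0^4)$. So
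$$\hat T_0-T_0=-(nh)^{-1}\sum_i(D_0+D_1X_i)\epsilon_i\eta_i'\dot K_{\eta_i}(X_i/h)+o_p(h^2).$$
Now $\int\dot K_b=\int u\dot K_b=0$. By (A.3), the first term is $O_p(|D_0|h+|D_1|h^2)=o_p(h^2)$. Hence (A.4) holds for $\hat T_0$, and (2.2) follows from (A.2). $\square$

### A.2. Two general bounds

*A lower bound.* Put $V_i=\epsilon_i\sum_{a\in A_i}\epsilon_{i+a}$ and $K^*(u)=\bar E\{VK_\eta(u)\}$. Then $EV_i=1$, and $K^*(u)$ is the long-run covariance of $\epsilon_iK_{\eta_i}(u)$ with $\epsilon_i$. By the Cauchy–Schwarz inequality,
$$\kappa\rho^2\ge\int(K^*)^2. \tag{A.6}$$
For $y>0$ let $q(u)=(1-u^2/y)_+$ and $J_i=1-\int qK_{\eta_i}$. Then
$$0\le J_i\le1,\qquad \bar EJ\le\frac1{5y},\qquad \int q^2=\frac{16}{15}y^{1/2}. \tag{A.7}$$

Define $\psi_k(y)=E\{\epsilon_1(\epsilon_1+\dots+\epsilon_k)-y\}_+$. If each $A_i$ has at most $k$ elements, then $E(V_i-y)_+\le\psi_k(y)$ by Jensen's inequality. Since $VJ\le yJ+(V-y)_+$,
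$$\int qK^*=1-\bar E(VJ)\ge\tfrac45-\psi_k(y).$$
With (A.6), (A.7) and the Cauchy–Schwarz inequality, this gives
$$\rho_k^2\ge y^{-1/2}\{1-\tfrac54\psi_k(y)\}_+^2\qquad\text{for all }y>0. \tag{A.8}$$

*An upper bound.* Suppose datum $i$ is marked, or not, according to an even function of the errors at lags $A_i$. Let $\xi_i=\epsilon_i$ for marked data and $\xi_i=0$ otherwise. Suppose the average probability of marking is at most $p$, and $\operatorname{lrv}(\epsilon-\xi)\le v$.

Before standardising, take $\eta_i=b=p^{-1/2}$ for marked data and $\eta_i=\delta$ otherwise. Then $\bar E\eta^2\le1+\delta^2$ and $\epsilon K_\eta=(\epsilon-\xi)K_\delta+\xi K_b$. As $\operatorname{lrv}^{1/2}$ is a seminorm,
$$\rho^2\le(1+\delta^2)^{1/2}\{(v/\delta)^{1/2}+(1+v^{1/2})p^{1/4}\}^2. \tag{A.9}$$

The mark at $i$ may also depend on an auxiliary uniform variable $u_i$, these variables being independent of each other and of the errors. To remove the randomisation, fix $u_1,\dots,u_d$ and extend them periodically. Both $\bar E\eta^2$ and the integral in (2.1) become averages of bounded functions of finitely many neighbouring $u_i$. By the law of large numbers they converge almost surely, as $d\to\infty$, to their values under randomisation. Thus nonrandomised rules come arbitrarily close to the bound (A.9).

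### A.3. Proof of Theorem 2.2

Put $\ell=(k\log k)^{1/2}$ and $y_k=c_\lambda R(\log k)\ell$. We must show that $\rho_k^2\sim y_k^{-1/2}$. Note that
$$c_\lambda=\sup\{s^\lambda w:\ s,w>0,\ 2s+w^2<1\}. \tag{A.10}$$

Let $W$ and $W'$ be sums of $k-1$ and $k-2$ errors, independent of $\epsilon_0$. Under (T$_1$) all moments are finite. The moderate deviation theorem of Rubin and Sethuraman (1965) then gives, for each fixed $w>0$,
$$P(W>w\ell)=k^{-w^2/2+o(1)}, \tag{A.11}$$
and likewise for $W'$.

*Lower bound.* Fix an integer $N$. Put $s_j=j/(2N)$ and $w_j=(1-2s_j+1/N)^{1/2}$. Outside an event of probability at most $k^{-1/2-1/(2N)}$, there is a least $j\in\{0,\dots,N\}$ for which $|\epsilon_0|\le R(s_{j+1}\log k)$. This index equals a given $j$ with probability at most $k^{-s_j}$.

By independence and (A.11), the probability that the index equals $j$ and $|W|>w_j\ell$ is at most $k^{-1/2-1/(2N)+o(1)}$. Outside an event $\mathcal E$ whose probability has a bound of the same form, therefore,
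$$|\epsilon_0W|\le\{\max_j s_{j+1}^\lambda w_j+o(1)\}R(\log k)\ell.$$
The maximum tends to $c_\lambda$ as $N\to\infty$.

Every $L^r$ norm of $\epsilon_0W$ is $O(k^{1/2})$. Hölder's inequality with $r$ large thus gives $E\{|\epsilon_0W|I(\mathcal E)\}\to0$. Also, $E(\epsilon_0^2-\delta y_k)_+\to0$ for each $\delta>0$. Hence $\psi_k\{(1+2\delta)y_k\}\to0$, and (A.8) yields $\liminf y_k^{1/2}\rho_k^2\ge1$.

*Upper bound.* Fix $s,w$ as in (A.10), and a Sidon set $A$ of size $k$ containing $0$. Let $\chi$ be a smooth function that vanishes on $(-\infty,w]$, equals $1$ on $[w+1,\infty)$, and has positive derivative in between. Put
$$r=R(s\log k),\qquad m=E\{|\epsilon|I(|\epsilon|\ge r)\}\ge rk^{-s},\qquad W_i=\sum_{a\in A\setminus\{0\}}\epsilon_{i+a}.$$
Given the errors, mark datum $i$ with probability
$$\theta\,I(|\epsilon_i|\ge r)\,\chi\{\operatorname{sgn}(\epsilon_i)W_i/\ell\},$$
where
$$\theta=\{(k-1)\,m\,G'(0)\}^{-1},\qquad G(e)=E\chi\{(W'+e)/\ell\}.$$
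We apply (A.11) at $w$ and at points arbitrarily close to it, obtaining
$$G'(0)=k^{-(1+w^2)/2+o(1)},\qquad \sup_{|e|\le k^{1/2}}|G''(e)|\le k^{-1-w^2/2+o(1)}. \tag{A.12}$$
In particular $\theta\le k^{(2s+w^2-1)/2+o(1)}\to0$, so the marking is well defined for large $k$.

Put $\pi_a(e)=E(\xi_0\mid\epsilon_a=e)$. By symmetry, $\pi_a(e)=\frac12\theta m\{G(e)-G(-e)\}$ for $a\ne0$. Thus
$$\pi(e):=\sum_{a\in A\setminus\{0\}}\pi_a(e)=\frac{G(e)-G(-e)}{2G'(0)}.$$
For large $k$ we have $|G''|\le C/k\le G'(0)$ everywhere. Together with (A.12), this gives $|\pi(e)-e|\le e^2\{k^{-1/2+o(1)}+I(|e|>k^{1/2})\}$, and so
$$E\{\pi(\epsilon)-\epsilon\}^2\le k^{-1+o(1)}. \tag{A.13}$$

Next, $E|\xi_0|=\theta mE\chi(W/\ell)\le k^{-1/2+o(1)}$. For each $\delta>0$,
$$E\xi_0^2\le k^\delta E|\xi_0|+E\{\epsilon^2I(|\epsilon|>k^\delta)\},$$
and therefore $E\xi_0^2\le k^{-1/2+o(1)}$. The same bound applies to $E\pi_0(\epsilon)^2$.

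The remainders $\xi_i^\circ=\xi_i-\sum_{a\in A}\pi_a(\epsilon_{i+a})$ have conditional mean zero given any single error. By the Sidon property, two of them have at most one argument in common. They are therefore uncorrelated with each other, and with all square-integrable functions of a single error. It follows that
$$\operatorname{lrv}(\epsilon-\xi)=E\{\epsilon-\pi(\epsilon)-\pi_0(\epsilon)\}^2+E(\xi_0^\circ)^2\le k^{-1/2+o(1)}.$$

Finally, $E(\xi_0W_0)=E\{\epsilon\pi(\epsilon)\}\to1$ by (A.13), while $\xi_0W_0\ge rw\ell$ whenever datum $0$ is marked. The probability of marking is thus at most $p=\{1+o(1)\}/(rw\ell)$.

Since $p=k^{-1/2+o(1)}$, we may take $v=o(p^{1/2})$ in (A.9). Let $k\to\infty$ and then $\delta\to0$ there. As $r\sim s^\lambda R(\log k)$, we obtain
$$\limsup y_k^{1/2}\rho_k^2\le\{c_\lambda/(s^\lambda w)\}^{1/2}.$$
By (A.10) the right side can be made arbitrarily close to $1$. A diagonal choice of $s,w,\delta$ gives the rules asserted in the theorem. $\square$

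### A.4. Proof of Theorem 2.3

The function $\Lambda(p)=\int_0^pQ$ is concave, and $E(|\epsilon|J)\le\Lambda(EJ)$ for any random variable $0\le J\le1$. Under either tail condition there is $p_0>0$ such that
$$\Lambda(p)\asymp pQ(p),\qquad \Lambda(p')/\Lambda(p)\le C(p'/p)^{2/3}\qquad(0<p'\le p\le p_0). \tag{A.14}$$
Under (T$_2$) this is immediate from $Q(p)\asymp p^{-1/\alpha}$. Under (T$_1$), $Q$ is slowly varying, and (A.14) follows from Karamata's theorem and Potter's bounds (Bingham, Goldie and Teugels (1987), Section 1.5).

For large $k$, define $p_k$ by $\Lambda(p_k)=k^{-1/2}$. Then $p_k\ge1/k$, since $\Lambda(p)\le p^{1/2}$. Moreover $p_k\asymp k^{-1/2}/R(\log k)$ under (T$_1$), and $p_k\asymp k^{-\alpha/(2\alpha-2)}$ under (T$_2$). We first prove that $\tau_k^2\asymp p_k^{1/2}$.

*Lower bound.* Take any rule admitted in the definition of $\tau_k^2$, and define $q$ and $J_i$ as at (A.7). The variables
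$$Z_i=\epsilon_i(1-J_i)=\int q(u)\epsilon_iK_{\eta_i}(u)\,du$$
have mean zero and satisfy $\operatorname{lrv}(Z)\le\kappa\rho^2\int q^2\le\rho^2y^{1/2}$.

Put $T=Z_1+\dots+Z_{Nk}$. Split the indices into $N$ blocks of length $k$, and let $P_l$ be the conditional expectation of $T$ given the errors in block $l$. These are projections on orthogonal spaces, so $\sum EP_l^2\le\operatorname{var}T$.

For $1<l<N$, the sum of the errors in block $l$ equals $P_l$ plus the conditional expectations of those $\epsilon_iJ_i$ for which $i+A_i$ meets that block. Each $i+A_i$ meets at most two blocks. Taking absolute values and adding,
$$(N-2)E|\epsilon_1+\dots+\epsilon_k|\le(N\operatorname{var}T)^{1/2}+2\sum_{i=1}^{Nk}E(|\epsilon_i|J_i).$$
Divide by $Nk^{1/2}$ and let $N\to\infty$. For $y\ge1$ we obtain
$$k^{-1/2}E|\epsilon_1+\dots+\epsilon_k|\le\rho y^{1/4}+2k^{1/2}\Lambda\{1/(5y)\}.$$
The left side converges to $(2/\pi)^{1/2}>3/4$. By (A.14), the last term is at most $1/2$ if $y$ is a sufficiently large constant multiple of $1/p_k$. Hence $\rho^2\ge p_k^{1/2}/C$ for large $k$.

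*Upper bound.* Use blocks of length $k$. In a block whose errors sum to $S$, mark errors having the sign of $S$, largest absolute value first, until the absolute value of their sum is at least $|S|$. Break ties by position. The unmarked errors sum to at most $\max|\epsilon_i|$ in absolute value, so
$$\operatorname{lrv}(\epsilon-\xi)\le k^{-1}E\max_{i\le k}\epsilon_i^2\le(E\epsilon^4/k)^{1/2}\le Cp_k^{1/2}.$$

Let $M$ be the number of marks in a block, and let $p_k\le p\le p_0$. We have $M\le1+kp/4$ if $|S|\le kpQ(p)/4$ and at least $kp/4$ errors of each sign have absolute value $Q(p)$ or more. The inequalities of Chebyshev and Chernoff, with (A.14) and $kp_k\ge1$, give
$$P(M>1+kp/4)\le\frac{16}{kp^2Q(p)^2}+2e^{-kp/16}\le C(p_k/p)^{4/3}.$$
Integrating, and using $M\le k$, we find that $EM\le Ckp_k$. Now (A.9) with $\delta=1$ gives $\tau_k^2\le Cp_k^{1/2}$. Together with Theorem 2.2, this proves the assertion under (T$_1$).

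*Arbitrary lags under* (T$_2$). Write the sum of $k-1$ errors as $W^{(1)}+W^{(2)}$, where $W^{(1)}$ collects the terms of absolute value at most $k^{1/2}$. Then $E|\epsilon_0W^{(2)}|\le k^{-1/2}E\epsilon^4$, and Rosenthal's inequality gives $E|W^{(1)}|^\alpha\le Ck^{\alpha/2}$.

Since $E(|\epsilon|-z)_+\le Cz^{1-\alpha}$ for all $z>0$, conditioning on $W^{(1)}$ shows that
$$\psi_k(y)\le E(\epsilon^2-y/2)_++Ck^{-1/2}+Cy^{1-\alpha}k^{\alpha/2}.$$
This is eventually below $1/2$ if $y$ is a large multiple of $k^{\alpha/(2\alpha-2)}$. By (A.8), $\rho_k^2\ge k^{-\alpha/(4\alpha-4)}/C$. As $\rho_k^2\le\tau_k^2$, the proof is complete. $\square$

### A.5. Proof of Theorem 2.4

Put $v=\sigma^2/\{nh^5f(0)\}$, which is constant, and define $K^*$ as in A.2 with $V_i$ divided by $\sigma^2$. Let $q(u)=\frac12B(a^2-u^2)_+$, where $a^5=15v/B^2$, so that $\int q^2=4v$. The function $g_n(u)=h^2q(u/h)$ belongs to $\mathcal C(B)$.

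Under $g=0$, the log-likelihood ratio of $g_n$ is
$$\sigma^{-2}h^2\sum_i\epsilon_iq(X_i/h)-\frac1{2v}\int q^2+o_p(1),$$
and $\hat g(0)=U_n/f(0)+o_p(h^2)$ by A.1. The central limit argument there shows that the log-likelihood ratio and $h^{-2}\hat g(0)$ are jointly asymptotically Normal. Their limiting variances are $\int q^2/v$ and $v\kappa\rho^2$, and their limiting covariance is $\int qK^*$.

By Le Cam's third lemma, under $g_n$ the variable $h^{-2}\{\hat g(0)-g_n(0)\}$ has a Normal limit with mean $\int qK^*-q(0)$ and variance $v\kappa\rho^2$. By (A.6) and the Cauchy–Schwarz inequality, the second moment of this limit is at least
$$\Big\{q(0)-\int qK^*\Big\}^2+v\int(K^*)^2\ge\frac{q(0)^2}{1+\int q^2/v}=\tfrac34\,15^{-1/5}B^{2/5}v^{4/5}.$$
The theorem follows from Fatou's lemma. $\square$

### A.6. Proof of Theorem 2.5

Put $r=b^\beta=h^2=(nb)^{-1/2}$. All bounds below are uniform in $g$, and $t$ stands for either $h$ or $b$.

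In the derivation of (A.5), both the standard deviations and the errors in the means are now $O(b^{\beta-2})$. Therefore
$$\sup_{|u|\le2b}|\Delta(u)-D|=O_p(r),\qquad D=\tfrac12b^2g''(0)\int u^2L=O(b^2). \tag{A.15}$$

Since $k=o(nh)$, there are $O_p(nt/k)$ blocks meeting $[-t,t]$, and with probability tending to one they lie in $[-2t,2t]$. Let $M_l$ be the largest absolute partial sum of errors in block $l$. It is independent of the design, and $EM_l^2\le4\sigma^2k$ by Doob's inequality. The partial sums of residuals in these blocks are bounded in absolute value by $M_l+\Gamma$, where
$$\Gamma=k\sup_{|u|\le2b}|\Delta(u)|=O_p(k^{1/2}).$$

The number of relevant blocks is $o_p(k)$, so $\max M_l=o_p(k)$. By Chernoff's inequality and (A.15), with probability tending to one each of them contains at least $k/C$ residuals in $(c,c')$, and at least $k/C$ in $(-c',-c)$.

Each mark reduces the absolute sum of the unmarked residuals by at least $c$, without changing its sign. Thus, with probability tending to one, in every relevant block:

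- there are at most $(M_l+\Gamma)/c$ marks;
- the unmarked residuals sum to at most $c'$ in absolute value;
- their partial sums are at most $2(M_l+\Gamma)$ in absolute value.

In particular, $[-t,t]$ contains $O_p(ntb^2)$ marked data.

Write $\sum'$ for a sum over unmarked data. The function $u^jK_t(u)$ has supremum and total variation $O(t^{j-1})$. Summation by parts within blocks gives
$$n^{-1}{\sum}'\hat\epsilon_iX_i^jK_t(X_i)=O_p[t^j\{k^{-1}+k^{1/2}/(nt)\}]=O_p(t^jr). \tag{A.16}$$
Because $(nt)^{-1/2}$ and $b^2$ are both $O(t)$, comparison with the sum over all data gives
$$n^{-1}{\sum}'X_i^jK_t(X_i)=t^j\Big\{f(0)\int u^jK+O_p(t)\Big\}. \tag{A.17}$$
Marked data contribute $O_p(b^{j+2})$ to $S_j$, and $b^3\le h^2$. Hence (A.1) holds.

For $j=0,1$, the terms $g(X_i)$ contribute $O_p(h^2+b^4)=O_p(r)$ to $T_j$. Since $\epsilon_i=\hat\epsilon_i+\Delta(X_i)$, the errors contribute
$$n^{-1}\sum_i\epsilon_iX_i^jK_b(X_i)+n^{-1}{\sum}'\{\hat\epsilon_i+\Delta(X_i)\}X_i^j\{K_h(X_i)-K_b(X_i)\}.$$
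The first sum has mean zero and variance $O(r^2)$. The terms in $\hat\epsilon_i$ are $O_p(r)$ by (A.16). In the terms involving $\Delta$, the leading parts of (A.17) cancel when $j=0$ and vanish when $j=1$. By (A.15), what remains is $O_p(b^3+r)=O_p(r)$.

Thus $T_0$ and $T_1$ are $O_p(r)$, and the theorem follows from (A.2). $\square$
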